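# Agnostic Online Learning of Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

A specialist is a binary classifier that may abstain, and an online learner is compared with it only on the rounds on which it predicts. Finite classes of specialists are known to be learnable. We determine which infinite classes are. For arbitrary labels, a randomized learner can achieve sublinear expected regret if and only if the class of two-term lists "follow $h$, and if it abstains follow $g$" has finite Littlestone dimension. The regret over $T$ rounds is then at most $\sqrt T$ times a class-dependent power of $\log T$. When the specialist is promised never to be wrong, the same dichotomy holds with a smaller dimension, and strictly more classes are learnable. The powers of $\log T$ are necessary: under the promise, for each fixed dimension $s\ge1$, the worst-case rate lies between $\sqrt{T\log^{s-1}T}$ and $\sqrt{T\log^{s}T}$. The results also characterize online multi-group learnability for binary classification. The upper bounds rely on the minimax theorem and do not give efficient algorithms.

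## 1 Introduction

This paper asks which classes of *abstaining* hypotheses can be learned online. On round $t$ the learner sees an instance $x_t\in\mathcal X$, guesses its label, and is then shown the label $y_t\in\{-1,+1\}$. A hypothesis is a map $h:\mathcal X\to\{-1,0,+1\}$, where $0$ means that $h$ abstains. For example, a medical rule may apply only to patients of a certain age. The learner should do almost as well as each rule on the patients to whom that rule applies. Such hypotheses are called *specialists*, or sleeping experts [Blum, 1997, Freund et al., 1997].

Without abstention the answer is known. Littlestone [1988] characterized the realizable case by a combinatorial parameter, $\mathrm{Ldim}(\mathcal H)$. Ben-David, Pál and Shalev-Shwartz [2009] proved that the same parameter characterizes the agnostic case, and Alon et al. [2021a] sharpened their regret bound to $\Theta(\sqrt{\mathrm{Ldim}(\mathcal H)T})$.

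Ben-David et al. also treated hypotheses that are confident only on instances with a large margin. The online theory of partial concept classes is formulated similarly [Alon et al., 2021b, Cheung et al., 2023]. In these works an abstention counts as a mistake of the hypothesis. Consequently, a learner that tosses coins already has no regret against a flawless hypothesis that predicts on half of the rounds.

Regret measured on the specialist's own rounds does not have this weakness. For $N$ specialists it can be kept at $O(\sqrt{T\log N})$ [Blum and Mansour, 2007], and this fact underlies online multi-group learning [Blum and Lykouris, 2020]. For infinite families, sufficient conditions are known; see for example Deng et al. [2024]. The natural route is the pool of experts of Ben-David et al., but it requires that the rounds on which a specialist predicts can themselves be learned. That requirement is too strong. A class whose members only ever predict $+1$ is trivial to learn, however complicated their domains are.

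Our first contribution is a characterization for arbitrary labels. Learnability is decided by *pairs* of specialists, through the Littlestone dimension of decision lists of length two. We do not build a pool of experts. We bound a quadratic functional of the environment's strategy by induction on the dimension.

The second contribution is a characterization of the case in which the specialist is never wrong and the labels on its other rounds are arbitrary. The relevant parameter is the mutual Littlestone dimension of two classes derived from $\mathcal H$. Hu and Peale [2023] introduced that dimension for comparative learning, in which one class generates the labels and another serves as the benchmark. The two characterizations differ, so the equivalence of realizable and agnostic online learnability fails for specialists.

The third contribution concerns rates. For ordinary classes, the logarithmic factor in the bound of Ben-David et al. turned out to be removable. For specialists, such factors are necessary, and their exponent grows with the dimension.

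Two recent models have feedback similar to that of our second setting. Shao et al. [2026] reveal one member of a hidden set of acceptable labels, and define dimensions tailored to that protocol. Kosoy [2025] proves a trichotomy of rates for multivalued hypotheses, under a loss that can also charge the learner on rounds where the hypothesis allows both labels. To our knowledge, neither the characterizations by pairs nor the rates below were known.

### 1.1 Outline of Our Main Results

Let $\mathcal H$ be a nonempty class of specialists. The learner knows the horizon $T$ and may randomize, and the sequence of examples is fixed in advance. The regret against $h$ is

$$R(h)=\sum_{t:\,h(x_t)\ne0}\Big(\Pr[\hat y_t\ne y_t]-\mathbf 1[h(x_t)\ne y_t]\Big).$$

We write $h\triangleright g$ for the specialist that equals $h(x)$ when $h(x)\neq0$ and equals $g(x)$ otherwise. Let $\mathcal H\triangleright\mathcal H=\{h\triangleright g:h,g\in\mathcal H\}$. The Littlestone dimension of a class of specialists is defined in Section 2. Throughout,

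$$\Lambda=2\lceil\log_2T\rceil+1 .$$

**Arbitrary labels.** Let $\mathcal R_T(\mathcal H)$ be the infimum over learners of the supremum of $R(h)$ over all $h\in\mathcal H$ and all sequences of $T$ examples. A *conflict set* of $\mathcal H$ is a set $\{x:f(x)=+1,\ g(x)=-1\}$ with $f,g\in\mathcal H$.

**Theorem 1.** *Let $d=\mathrm{Ldim}(\mathcal H\triangleright\mathcal H)$, and let $c$ be the Littlestone dimension of the family of conflict sets.*

1. *If $d=0$, then $\mathcal R_T(\mathcal H)=0$.*
2. *If $1\le d<\infty$, then $c\le 320\,d\,2^{10d}$ and*
$$\sqrt{T/8}\;\le\;\mathcal R_T(\mathcal H)\;\le\;\sqrt{3\,T\,(4\Lambda)^{2d+c}}\,.$$
3. *Always $\mathcal R_T(\mathcal H)\ge\min\{d,T\}/6$. In particular, the regret is linear if $d=\infty$.*

If no member of $\mathcal H$ ever abstains, then $\mathcal H\triangleright\mathcal H=\mathcal H$, and we recover the characterization of Ben-David et al. [2009].

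**Consistent labels.** Call $h$ *consistent* with a sequence if $h(x_t)\in\{0,y_t\}$ for all $t$. Define $\mathcal M_T(\mathcal H)$ like $\mathcal R_T(\mathcal H)$, with the supremum restricted to consistent $h$. Thus $\mathcal M_T(\mathcal H)$ counts expected mistakes on the rounds on which the target predicts, and the learner is never told which rounds these are. Clearly $\mathcal M_T(\mathcal H)\le\mathcal R_T(\mathcal H)$.

Let $\mathcal H^-$ and $\mathcal H^+$ be obtained from $\mathcal H$ by replacing every abstention with $-1$ and with $+1$, respectively. Let $\mathrm{Mdim}(\mathcal H)$ be the largest depth of a tree shattered by both.

**Theorem 2.** *Let $s=\mathrm{Mdim}(\mathcal H)$. Then $\mathcal M_T(\mathcal H)\ge\min\{s,T\}/4$. If $s<\infty$, then*
$$\mathcal M_T(\mathcal H)\le 2\sqrt{T\,(2\Lambda)^{s}}\,.$$

Without abstention, $\mathrm{Mdim}=\mathrm{Ldim}$, and a finite dimension gives a mistake bound that does not grow with $T$. With abstention, Theorem 2 is tight up to a factor $O_s(\sqrt{\log T})$.

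**Theorem 3.** *For every $s\ge1$ there is a class $\mathcal H$ with $\mathrm{Mdim}(\mathcal H)\le s$, with $\mathrm{Ldim}(\mathcal H\triangleright\mathcal H)\le s+3$, and with all conflict sets of size at most one, such that for all $T\ge2^{8s}$,*
$$\mathcal R_T(\mathcal H)\;\ge\;\mathcal M_T(\mathcal H)\;\ge\;\frac14\sqrt{T\left(\frac{\log_2T}{16\,s}\right)^{s-1}}\,.$$

**Groups and margins.** In multi-group learning we are given a class $\mathcal F\subseteq\{-1,+1\}^{\mathcal X}$ and a family $\mathcal G$ of subsets of $\mathcal X$, called groups. The learner must compete with every $f\in\mathcal F$ on the rounds that fall in every $G\in\mathcal G$. These benchmarks are the specialists $f\cdot\mathbf 1_G$, so Theorem 1 applies to every pair $(\mathcal F,\mathcal G)$. The criterion is especially simple when the whole population is a group.

**Corollary 4.** *Suppose $\mathcal X\in\mathcal G$. Sublinear multi-group regret is achievable if and only if the functions "$f$ on $G$ and $f'$ elsewhere", for $f,f'\in\mathcal F$ and $G\in\mathcal G$, form a class of finite Littlestone dimension. In that case the regret is $\sqrt T(\log T)^{O(1)}$, with an exponent that depends on the class.*

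Finally, the three dimensions satisfy $\mathrm{Ldim}(\mathcal H)\le\mathrm{Mdim}(\mathcal H)\le\mathrm{Ldim}(\mathcal H\triangleright\mathcal H)$, and each gap can be infinite.

**Corollary 5.**

1. *Let $0<\mu<1$. Linear separators on the unit disc in $\mathbb R^2$, abstaining below margin $\mu$, have $\mathrm{Ldim}\le1/\mu^2$ but $\mathcal M_T\ge T/4$.*
2. *There is a class with $\mathcal M_T\le1$ and $\mathcal R_T\ge T/6$ for all $T$.*

## 2 Background: Littlestone's Dimension and the Minimax Theorem

A *tree* is a complete binary tree with an instance at each internal node and the labels $-1,+1$ on the two outgoing edges. Each root-to-leaf path is a sequence of examples.

**Definition 6.** A class of specialists *shatters* a tree if for every path $(x_1,y_1),\dots,(x_n,y_n)$ some member $h$ has $h(x_t)=y_t$ for all $t$. Its Littlestone dimension is the supremum of the depths of shattered trees, and $\mathrm{Ldim}(\emptyset)=-1$. A set is identified with its $\pm1$ indicator.

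We use three standard facts.

- **(F1)** If $0\le\mathrm{Ldim}(\mathcal H)<\infty$, then for each $x$ there is $y\in\{-1,+1\}$ with $\mathrm{Ldim}\{h\in\mathcal H:h(x)=y\}<\mathrm{Ldim}(\mathcal H)$. Otherwise two shattered trees could be joined below $x$.
- **(F2)** For a class of dimension $d$ that never abstains, the Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on any realizable sequence [Littlestone, 1988].
- **(F3)** For such a class and any $n$, there are at most $\sum_{i\le d}\binom ni$ *experts*, each a deterministic rule that predicts from the instances seen so far, such that on every sequence of $n$ instances each hypothesis agrees with some expert [Ben-David et al., 2009, Lemma 12].

A *node* is a history $v=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ with $t\le T$. We write $x_v$ for its last instance. For our purposes a learner is a function $q$ that gives, at each node, the probability of predicting $+1$. Checking the four sign combinations gives

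$$R(h)=\sum_{t=1}^T\Big((1-q_t)\,y_t\,\mathbf 1[h(x_t)=+1]\;-\;q_t\,y_t\,\mathbf 1[h(x_t)=-1]\Big).\tag{1}$$

Let $P$ be a finitely supported distribution over pairs consisting of a sequence and a specialist $h$. Let $P(v)$ be the probability that $v$ is a prefix of the sequence, and let $y_v$ be the label that follows it. Define

$$\alpha_v=\mathbb E\big[\,y_v\,\mathbf 1[v\text{ is a prefix},\ h(x_v)=+1]\,\big],\qquad
\beta_v=\mathbb E\big[-y_v\,\mathbf 1[v\text{ is a prefix},\ h(x_v)=-1]\,\big].$$

The next lemma is the usual minimax step, as in Abernethy et al. [2009] and Rakhlin et al. [2015].

**Lemma 7.** *If $\sum_v\min\{\alpha_v,\beta_v\}\le V$ for every such $P$, then $\mathcal R_T(\mathcal H)\le V$. If this holds for every $P$ supported on consistent pairs, then $\mathcal M_T(\mathcal H)\le V$.*

*Proof.* By (1), the expected regret of $q$ under $P$ is $\sum_v\big((1-q(v))\alpha_v+q(v)\beta_v\big)$. Its minimum over $q$ is $\sum_v\min\{\alpha_v,\beta_v\}$.

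Fix a finite set of pairs. Only finitely many values of $q$ matter, and the regret is affine in them. By the minimax theorem, some $q$ has regret at most $V$ on all these pairs. The set of all learners is a product of copies of $[0,1]$, hence compact, and each pair imposes a closed condition. So a single $q$ works for all pairs. ■

## 3 Learnability with Arbitrary Labels

Write $z_+=\max\{z,0\}$. We will show that $\sum_v(\alpha_v)_+(\beta_v)_+/P(v)$ is polylogarithmic in $T$. This sum is large only if the learner is often threatened by a positive and a negative specialist at once. It therefore suits an induction on a *pair* of classes.

### 3.1 The Dimensions of a Pair of Classes

For specialists $f,g$ and an instance $x$, let $a=\mathbf 1[f(x)=+1]$ and $b=\mathbf 1[g(x)=-1]$. We define four specialists $\Phi_i(f,g)$ by their values at $x$:

| $(a,b)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(0,0)$ |
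|---|---|---|---|---|
| $\Phi_0$ | $+1$ | $0$ | $-1$ | $0$ |
| $\Phi_1$ | $+1$ | $+1$ | $-1$ | $0$ |
| $\Phi_2$ | $+1$ | $-1$ | $-1$ | $0$ |
| $\Phi_3$ | $-1$ | $+1$ | $-1$ | $-1$ |

For $F,G\subseteq\mathcal H$ put $D_i(F,G)=\mathrm{Ldim}\{\Phi_i(f,g):f\in F,\ g\in G\}$. These numbers are monotone in $F$ and $G$.

We have $\Phi_0(f,g)(x)=y$ exactly when $f\triangleright(-1)$ and $g\triangleright(+1)$ both equal $y$ at $x$. Hence $D_0(\mathcal H,\mathcal H)=\mathrm{Mdim}(\mathcal H)$. Wherever they are nonzero, $\Phi_0(f,g)$ and $\Phi_1(f,g)$ agree with $f\triangleright g$, and $\Phi_2(f,g)$ agrees with $g\triangleright f$. In the notation of Theorem 1, therefore,

$$D_0(\mathcal H,\mathcal H),\ D_1(\mathcal H,\mathcal H),\ D_2(\mathcal H,\mathcal H)\le d,\qquad D_3(\mathcal H,\mathcal H)=c.\tag{2}$$

We first bound $c$. The proof passes from trees to thresholds, an idea that goes back to Shelah; see Hodges [1981].

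**Lemma 8.** *If $1\le d<\infty$, then $c\le320\,d\,2^{10d}$.*

*Proof.* Let $\mathcal C$ be the family of conflict sets. We claim that

$$\mathrm{Ldim}(\mathcal C|_{C})<10d\qquad\text{for every }C\in\mathcal C.\tag{3}$$

Let $C$ be the conflict set of $f_0,g_0$. On $C$, the function $f\triangleright g_0$ equals $+1$ where $f=+1$ and equals $-1$ elsewhere. Likewise, $g\triangleright f_0$ equals $-1$ where $g=-1$ and equals $+1$ elsewhere. So, restricted to $C$, the sets $\{f=+1\}$ and the sets $\{g=-1\}$ form two classes of dimension at most $d$.

By (F3), their intersections are simulated on $n\ge d$ rounds by at most $(en/d)^{2d}$ experts. An expert agrees with exactly one path of a tree. A shattered tree of depth $n$ therefore requires $2^n\le(en/d)^{2d}$, which fails for $n=10d$. This proves (3).

Now let $\mathcal C$ shatter a tree of depth $n$. At each internal node, fix a member of $\mathcal C$ that realizes a path leaving that node by the edge $-1$. Draw a uniformly random path $(x_1,y_1),\dots,(x_n,y_n)$, and let $C_t$ be the set fixed at its $t$th node. Then $x_t\notin C_t$, and $C_t$ contains every earlier instance labelled $+1$.

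Call a pair $t<u$ *bad* if $x_u\in C_t$. Condition on the path up to its $t$th node, and run SOA for $\mathcal C|_{C_t}$ on the later instances that lie in $C_t$. It errs on each with conditional probability $1/2$, and by (3) it errs fewer than $10d$ times. So the expected number of bad pairs is at most $20dn$.

Keep each round labelled $+1$ independently with probability $p=1/(80d)$, and then delete one round from each surviving bad pair. The expected number of remaining rounds is at least $pn/2-20dnp^2=n/(320d)$. Hence on some path there are $m\ge n/(320d)$ positive rounds $t_1<\dots<t_m$ with

$$x_{t_i}\in C_{t_j}\iff i<j .$$

All these instances lie in a set $C^*\in\mathcal C$ that realizes the path. Thus $\mathcal C|_{C^*}$ contains all $m+1$ thresholds on $m$ points, and binary search gives a shattered tree of depth $\lfloor\log_2(m+1)\rfloor$. By (3), $m<2^{10d}$. ■

For the rest of the upper bound assume $1\le d<\infty$. Define the *rank* of a pair by

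$$\rho(F,G)=1+D_1(F,G)+D_2(F,G)+D_3(F,G),$$

with $\rho(F,G)=0$ if $F$ or $G$ is empty. Given $x$, split $F=F_0\cup F_1$ according to the bit $a$, and $G=G_0\cup G_1$ according to the bit $b$. Say that the cell $(a,b)$ *drops* at $x$ if $\rho(F_a,G_b)<\rho(F,G)$.

**Lemma 9.** *If $F$ and $G$ are nonempty, every instance has at least one of the following types:*

- *Type I: the cells $(1,0)$ and $(1,1)$ drop.*
- *Type II: the cells $(0,1)$ and $(1,1)$ drop.*
- *Type III: the cells $(0,0)$, $(0,1)$ and $(1,0)$ drop.*

*Proof.* By monotonicity, a cell drops if it is empty or if one of $D_1,D_2,D_3$ decreases on it. Fact (F1), applied to $\Phi_1$, shows that $x$ has type I or $(0,1)$ drops. Applied to $\Phi_2$, it shows that $x$ has type II or $(1,0)$ drops. If $x$ has neither type, then $(0,1)$ and $(1,0)$ both drop, and so $(1,1)$ does not. Now (F1), applied to $\Phi_3$, gives type III. ■

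### 3.2 Two Inequalities for Weighted Lists

Fix $P$ as in Section 2, and consider only nodes with $P(v)>0$. Write $z\preceq v$ if $z$ is a prefix of $v$, allowing equality. For a set $U$ of nodes, let $P[U]$ be the probability that the sequence has a prefix in $U$. It equals the sum of $P(u)$ over the minimal elements $u$ of $U$. Also let $U_z=\{v\in U:v\succeq z\}$.

The induction will split, rescale and truncate $P$, so we need a more general object. An *atom* consists of a nonnegative weight, a specialist, and an initial segment $(x_1,y_1),\dots,(x_\tau,y_\tau)$ of a sequence in the support of $P$. The atom *visits* the nodes $(x_1,y_1,\dots,x_t)$ for $t\le\tau$, and its *label* at such a node is $y_t$. A *list* is a finite list of atoms.

For a list $A$, let $|A|$ be its total weight and $A(v)$ the weight of its atoms that visit $v$. Summing over the atoms that visit $v$, with weight $w$, specialist $h$ and label $y$ at $v$, we set

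$$\alpha_v(A)=\sum w\,y\,\mathbf 1[h(x_v)=+1],\qquad\beta_v(A)=-\sum w\,y\,\mathbf 1[h(x_v)=-1].$$

For two lists define

$$Q(U;A,B)=\sum_{v\in U}\frac{\alpha_v(A)_+\;\beta_v(B)_+}{P(v)}\,.$$

This quantity is positively homogeneous and subadditive in each list.

**Definition 10.** A list $A$ is *dominated on* $U$ if $A(v)\le P(v)$ for all $v\in U$. A pair $(A,B)$ is *$K$-bounded* if $Q(U;\lambda A,\lambda'B)\le K\,P[U]$ for all $U$ and all $\lambda,\lambda'>0$ such that $\lambda A$ and $\lambda'B$ are dominated on $U$.

The first inequality covers the situation in which the lists behave like two opposite constant experts.

**Lemma 11.** *Let $A,B$ be dominated on $U$. Suppose that each $v\in U$ satisfies one of the following:*

- *$\alpha_v(A)=0$ or $\beta_v(B)=0$;*
- *all atoms of $A$ visiting $v$ predict $+1$ on $x_v$, and all atoms of $B$ visiting $v$ predict $-1$.*

*Then $Q(U;A,B)\le2P[U]$.*

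*Proof.* Use the Hellinger affinity $\phi(v)=\sqrt{A(v)B(v)}$ as a potential. Let $\Delta(v)$ be $\phi(v)$ minus the sum of $\phi$ over the children of $v$. Let $m_\pm$ and $n_\pm$ be the weights in $A$ and in $B$ that visit $v$ with label $\pm1$. Put $\sigma=\sqrt{m_+n_+}+\sqrt{m_-n_-}$.

By Cauchy–Schwarz, the sum of $\phi$ over the children is at most $\sigma$, and $\sigma\le\phi(v)$. Hence $\Delta(v)\ge\phi(v)-\sigma\ge0$ at every node.

At a node of the second kind, $\alpha_v(A)=m_+-m_-$ and $\beta_v(B)=n_--n_+$. By the inequality of arithmetic and geometric means,

$$\alpha_v(A)\beta_v(B)\le m_+n_-+m_-n_+-2\sqrt{m_+n_+m_-n_-}=\phi(v)^2-\sigma^2\le2\phi(v)\Delta(v).$$

Since $\phi(v)\le P(v)$ on $U$, each $v\in U$ contributes at most $2\Delta(v)$ to $Q$. For a minimal element $u$ of $U$, the sum of $\Delta(v)$ over all $v\succeq u$ telescopes to $\phi(u)\le P(u)$. Summing over $u$ completes the proof. ■

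The second inequality says that splitting a list into many pieces costs only a factor $\Lambda$. Its proof uses the level sets familiar from Doob's maximal inequality.

**Lemma 12.** *Let $A,B$ be dominated on $U$. Let $(A_z)_{z\in U}$ be disjoint sublists of $A$ such that every atom of $A_z$ visits $z$. Then*

$$\sum_{z\in U}|A_z|\le P[U].\tag{4}$$

*Suppose also that for each $z$ we have a sublist $B^z$ of $B$ such that $(A_z,B^z)$ is $K$-bounded. Then*

$$\sum_{z\in U}Q(U_z;A_z,B^z)\le\Lambda K\,P[U].$$

*The same statements hold with the roles of the two lists exchanged.*

*Proof.* Every atom of every $A_z$ visits a minimal element $u$ of $U$, and $A(u)\le P(u)$. This gives (4).

Let $n=\lceil\log_2T\rceil$ and fix $z$. For $0\le i<n$, let $W_i$ be the set of $v\in U_z$ with

$$2^{-i-1}P(v)<A_z(v)\le2^{-i}P(v),$$

and let $W_n$ be the rest of $U_z$. For each $i\le n$, the lists $2^iA_z$ and $B^z$ are dominated on $W_i$. Therefore $Q(W_i;A_z,B^z)\le2^{-i}K\,P[W_i]$.

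An atom visits at most one minimal element of $W_i$, so $P[W_i]\le2^{i+1}|A_z|$ for $i<n$. Also $P[W_n]\le P(z)$. Thus

$$Q(U_z;A_z,B^z)\le2nK|A_z|+2^{-n}KP(z).$$

A sequence has at most $T$ prefixes in $U$, so $\sum_{z\in U}P(z)\le T\,P[U]$. Summing over $z$ and using (4) gives the bound $(2n+1)K\,P[U]$. ■

### 3.3 The Upper Bound

**Lemma 13.** *Let $K_0=0$ and $K_k=2+4\Lambda K_{k-1}$. Suppose that the specialists of $A$ lie in $F$, those of $B$ lie in $G$, and $\rho(F,G)\le k$. Then $(A,B)$ is $K_k$-bounded.*

*Proof.* We use induction on $k$. If $F$ or $G$ is empty, then $Q=0$, which covers $k=0$. Otherwise assign to each instance one of its types from Lemma 9. After rescaling, we may assume that $A$ and $B$ are dominated on $U$, and we must bound $Q(U;A,B)$.

An atom that visits $z\in U$ is *marked* at $z$ according to the following table. Here $a$ and $b$ are computed from the atom's specialist at $x_z$.

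| Type of $x_z$ | An atom of $A$ is marked | An atom of $B$ is marked |
|---|---|---|
| I | if $a=1$ | never |
| II | never | if $b=1$ |
| III | if $a=0$ | if $b=0$ |

In each case, both cells compatible with the bit of a marked atom drop at $x_z$.

Let $A_z$ consist of the atoms of $A$ whose first mark is at $z$. Let $A^\circ$ be obtained from $A$ by cutting the segment of each marked atom just before the round of its first mark. Define $B_z$ and $B^\circ$ in the same way. The lists $A^\circ$ and $B^\circ$ are dominated on $U$. For $v\in U$, with $z$ ranging over $U$,

$$\alpha_v(A)=\alpha_v(A^\circ)+\sum_{z\preceq v}\alpha_v(A_z),\qquad\beta_v(B)=\beta_v(B^\circ)+\sum_{z\preceq v}\beta_v(B_z).$$

Expanding first $\alpha_v(A)$ and then $\beta_v(B)$, we obtain

$$Q(U;A,B)\le\sum_{z\in U}Q(U_z;A_z,B)+\sum_{z\in U}Q(U_z;A^\circ,B_z)+Q(U;A^\circ,B^\circ).\tag{5}$$

In the first sum, split $B$ into $B^{z,0}$ and $B^{z,1}$ according to the bit $b$ at $x_z$. If $A_z$ is nonempty, the specialists of each pair $(A_z,B^{z,b})$ lie in a cell that drops. By induction the pair is $K_{k-1}$-bounded. Applying Lemma 12 once for each value of $b$ bounds the first sum by $2\Lambda K_{k-1}P[U]$. The second sum has the same bound, by splitting $A^\circ$ according to $a$.

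For the last term, note that an atom of $A^\circ$ or $B^\circ$ that visits $v\in U$ is not marked at $v$. In type I this forces $\alpha_v(A^\circ)=0$. In type II it forces $\beta_v(B^\circ)=0$. In type III, all visiting atoms of $A^\circ$ predict $+1$ and all those of $B^\circ$ predict $-1$. By Lemma 11, the term is at most $2P[U]$. The three bounds add up to $K_kP[U]$. ■

Now let $A$ and $B$ both be the list that describes $P$, and let $U$ be the set of all nodes. Then $P[U]=1$ and $\sum_vP(v)=T$. By (2), $\rho(\mathcal H,\mathcal H)\le k:=2d+c+1$, and the recursion gives $K_k\le3(4\Lambda)^{k-1}$. By Cauchy–Schwarz,

$$\sum_v\min\{\alpha_v,\beta_v\}\le\sum_v\sqrt{(\alpha_v)_+(\beta_v)_+}\le\sqrt{T\cdot Q(U;A,B)}\,.\tag{6}$$

Together with Lemmas 7 and 13, this proves the upper bound in Theorem 1.

### 3.4 The Lower Bounds

If $d=0$, no two specialists ever give opposite predictions. The learner can follow their common value and has no regret.

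If $d\ge1$, two specialists give opposite predictions on some instance. Repeating that instance yields $\mathcal R_T(\mathcal H)\ge\sqrt{T/8}$. This is the lower bound $\sqrt{\mathrm{Ldim}\cdot T/8}$ of Ben-David et al. [2009, Lemma 14] for a class of dimension one.

**Lemma 14.** *If $\mathcal H\triangleright\mathcal H$ shatters a tree of depth $n\le T$, then $\mathcal R_T(\mathcal H)\ge n/6$.*

*Proof.* Walk down the tree, always choosing a label on which the learner errs with probability at least $1/2$. Let $h\triangleright g$ realize the resulting path, and let $h$ predict on $m$ of its rounds.

The specialist $h$ is right whenever it predicts, so $R(h)\ge m/2$. The specialist $g$ is right on the other $n-m$ rounds. Each of the $m$ rounds of $h$ contributes at least $-1/2$ to $R(g)$. So $R(g)\ge n/2-m$, and $2R(h)+R(g)\ge n/2$. One of the two regrets is therefore at least $n/6$.

Extend the sequence to length $T$ with examples consistent with that specialist. This cannot decrease its regret. ■

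This completes the proof of Theorem 1.

## 4 Learnability with Consistent Labels

### 4.1 Upper and Lower Bounds for Every Class

We begin with the lower bound of Theorem 2. Walk down a tree of depth $n\le T$ shattered by both $\mathcal H^-$ and $\mathcal H^+$, choosing labels as in Lemma 14. Some $f\in\mathcal H$ equals $+1$ exactly on the positive rounds, and some $g\in\mathcal H$ equals $-1$ exactly on the negative rounds. Both are consistent, and $R(f)+R(g)\ge n/2$. Extending the sequence as before gives $\mathcal M_T(\mathcal H)\ge n/4$.

For the upper bound, call a list *consistent* if the specialist of each atom is consistent with the atom's segment. Rescaling, truncating and passing to sublists preserve this property.

**Lemma 15.** *Let $K'_{-1}=0$ and $K'_k=2+2\Lambda K'_{k-1}$. Let $A,B$ be consistent lists whose specialists lie in $F$ and $G$, respectively. If $D_0(F,G)\le k$, then $(A,B)$ is $K'_k$-bounded.*

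*Proof.* If $F$ or $G$ is empty, then $Q=0$, which covers $k=-1$. Otherwise let $A,B$ be dominated on $U$. By (F1), at each instance $D_0$ decreases on the cell $(1,0)$ or on the cell $(0,1)$.

If it decreases on $(1,0)$ at $x_z$, where $z\in U$, mark the atoms of $A$ that visit $z$ and have $a=1$. Otherwise mark the atoms of $B$ that visit $z$ and have $b=1$. Define $A_z,B_z,A^\circ,B^\circ$ as in Lemma 13, so that (5) holds. Its last term is zero, since at each $v\in U$ either $\alpha_v(A^\circ)=0$ or $\beta_v(B^\circ)=0$.

Consider the first sum in (5). The node $v=z$ contributes at most $|A_z|$ to $Q(U_z;A_z,B)$, because $\beta_z(B)\le P(z)$. By (4), these contributions total at most $P[U]$.

By consistency, every atom of $A_z$ has label $+1$ at $z$. So a node $v\succ z$ contributes only if its history has label $+1$ at $z$. Every atom of $B$ that visits such a node has $b=0$ at $x_z$, again by consistency. We may therefore replace $B$ with $B^{z,0}$ at these nodes. The pair $(A_z,B^{z,0})$ lies in the cell $(1,0)$, so it is $K'_{k-1}$-bounded.

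By Lemma 12, the first sum is at most $(1+\Lambda K'_{k-1})P[U]$. The second sum is symmetric. ■

Since $K'_s\le4(2\Lambda)^s$, inequality (6) and Lemma 7 complete the proof of Theorem 2.

### 4.2 The Logarithmic Factors Are Necessary

The hard classes are modelled on the certificates of an AND-OR tree with infinite fan-in. We define two families $\mathcal J_m,\mathcal S_m$ of subsets of $\mathbb N^m$. Let $\mathcal J_1=\{\mathbb N\}$, and let $\mathcal S_1$ consist of the singletons. Regard $\mathbb N^{m+1}$ as a union of *copies* $\{i\}\times\mathbb N^m$.

- A member of $\mathcal J_{m+1}$ is a union of sets $\{i\}\times S_i$ with $S_i\in\mathcal S_m$, taken over finitely many distinct $i$.
- A member of $\mathcal S_{m+1}$ is a single set $\{i\}\times J$ with $J\in\mathcal J_m$.

Let $\mathcal H_m=\{\mathbf 1_J:J\in\mathcal J_m\}\cup\{-\mathbf 1_S:S\in\mathcal S_m\}$. Passing into a copy exchanges the roles of the two signs. We prove Theorem 3 with $\mathcal H=\mathcal H_{s+1}$.

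**Lemma 16.** *For $m\ge2$ we have $\mathrm{Mdim}(\mathcal H_m)\le m-1$ and $\mathrm{Ldim}(\mathcal H_m\triangleright\mathcal H_m)\le m+2$. Every conflict set has at most one element.*

*Proof.* A nonempty conflict set has the form $J\cap S$, and $|J\cap S|\le1$ by induction on $m$.

Call a tree over $\mathbb N^m$ *covered* if no path repeats an instance and, on every path, the positive instances lie in some $J\in\mathcal J_m\cup\{\emptyset\}$ and the negative ones in some $S\in\mathcal S_m\cup\{\emptyset\}$. Call it *exactly covered* if these sets can be chosen so that $J$ contains no negative instance of the path and $S$ contains no positive one.

Take a covered tree over $\mathbb N^{m+1}$, and consider the subtree below the negative edge of its root. Each instance in the subtree is negative on some path. It therefore lies with the root in a member of $\mathcal S_{m+1}$, and so belongs to the root's copy. After exchanging the signs, the subtree is a covered tree over $\mathbb N^m$. Exact coverage is inherited as well.

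A covered tree over $\mathbb N$ has depth at most one, because $\mathcal S_1$ consists of singletons. Hence a covered tree over $\mathbb N^m$ has depth at most $m$.

An exactly covered tree over $\mathbb N^2$ also has depth at most one. Indeed, below the negative edge of the root, $S$ is the root's entire copy, so no instance there can be positive. Hence an exactly covered tree over $\mathbb N^m$ has depth at most $m-1$. A tree shattered by both $\mathcal H_m^-$ and $\mathcal H_m^+$ is exactly covered, which proves the first claim.

Finally, take a tree shattered by $\mathcal H_m\triangleright\mathcal H_m$ and follow a positive edge and then a negative edge. Every path through the remaining subtree contains both labels, so it is realized by one positive and one negative specialist. That subtree is covered, which proves the second claim. ■

Now consider a game in which the environment presents distinct instances and an opponent labels them at will. The environment *wins the $(a,b)$-game* on $\mathbb N^m$ when one of the following outcomes occurs:

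- some $J\in\mathcal J_m$ contains at least $a$ presented instances, and all presented instances in $J$ are positive;
- some $S\in\mathcal S_m$ contains at least $b$ presented instances, and all presented instances in $S$ are negative.

**Lemma 17.** *Let $m\ge2$, let $L\ge4$ be a power of two, and let $a,b$ be positive multiples of $2^{L(m-2)}$. The environment can win the $(a,b)$-game on $\mathbb N^m$ within $ab\,(4/L)^{m-2}$ rounds.*

*Proof.* For $m=2$, present instances from one copy until a positive label or $b$ negative labels appear. In the second case that copy wins the game. In the first case move to a new copy. After $a$ copies, the positive instances form a member of $\mathcal J_2$. At most $ab$ rounds are used.

For $m\ge2$, several games on $\mathbb N^m$ can be played in succession on disjoint sets of first coordinates, with each winning set confined to the coordinates of its own game. The union of winning sets from $\mathcal J_m$ is then again in $\mathcal J_m$.

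Assume the lemma for $m$, and put $\kappa=(4/L)^{m-2}$. To play the $(a,b)$-game on $\mathbb N^{m+1}$, let $a_j=2^{j-L}a$ for $j=1,\dots,L$. Open a new copy of $\mathbb N^m$. Inside it, with the signs exchanged, play the $(b/L,a_j)$-games in succession for $j=1,\dots,L$. Their parameters are multiples of $2^{L(m-2)}$. There are two possibilities.

- All $L$ games end with a set from $\mathcal J_m$. Their union gives a member of $\mathcal S_{m+1}$ with at least $b$ presented instances, all negative. The environment has won.
- Game $j$ is the first to end with a set from $\mathcal S_m$. This set has at least $a_j$ presented instances, all positive. Keep it, record a credit of $a_j$, and open a new copy.

Once the credits add up to at least $a$, the kept sets form a winning member of $\mathcal J_{m+1}$.

A copy whose last game has index $j$ uses at most $\sum_{i\le j}(b/L)a_i\kappa\le2a_jb\kappa/L$ rounds. The values $a_j$ of all copies before the last sum to less than $a$, and that of the last is at most $a$. So the total is at most $4ab\kappa/L$ rounds. ■

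*Proof of Theorem 3.* Let $m=s+1$. Lemma 16 gives the bounds on the dimensions and the conflict sets.

Given a learner, play the $(k,k)$-game, always taking a label on which the learner errs with probability at least $1/2$. The winning set defines a consistent specialist with regret at least $k/2$. If the game ends within $T$ rounds, we extend the sequence as before and obtain $\mathcal M_T(\mathcal H_m)\ge k/2$.

For $s=1$, take $k=\lfloor\sqrt T\rfloor$. For $s\ge2$, let $L$ be the largest power of two with $2^{L(s-1)}\le\sqrt T$. Since $T\ge2^{8s}$, we have $L\ge4$. Maximality gives $L\ge(\log_2T)/(4s)$.

Put $k^*=\sqrt{T(L/4)^{s-1}}$, and let $k$ be the largest multiple of $2^{L(s-1)}$ not exceeding $k^*$. As $k^*\ge\sqrt T\ge2^{L(s-1)}$, we have $k\ge k^*/2$. By Lemma 17 the game ends within $T$ rounds. Hence $\mathcal M_T(\mathcal H_m)\ge k^*/4$, which is at least the claimed bound. ■

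## 5 Groups and Margin-Based Hypothesis Classes

*Proof of Corollary 4.* Let $\mathcal H=\{f\cdot\mathbf 1_G:f\in\mathcal F,\ G\in\mathcal G\}$. Since $\mathcal X\in\mathcal G$, the function "$f$ on $G$ and $f'$ elsewhere" is the member $(f\cdot\mathbf 1_G)\triangleright f'$ of $\mathcal H\triangleright\mathcal H$. Every other member of $\mathcal H\triangleright\mathcal H$ agrees with such a function wherever it predicts. The two classes therefore shatter the same trees, and Theorem 1 applies. ■

For example, let $\mathcal F$ consist of the functions that are positive on exactly $k$ points, and let $\mathcal G$ consist of *all* subsets of an infinite domain. The functions in Corollary 4 are positive on at most $2k$ points, so their dimension is at most $2k$. One learner thus has expected regret $\sqrt T(\log T)^{O_k(1)}$ on each subset of the domain, although $\mathcal G$ has infinite VC dimension.

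*Proof of Corollary 5.* For $\|w\|\le1$, let $h_w(x)=\operatorname{sign}\langle w,x\rangle$ if $|\langle w,x\rangle|\ge\mu$, and let $h_w(x)=0$ otherwise. The Perceptron makes at most $1/\mu^2$ mistakes on sequences with margin $\mu$ [Novikoff, 1962], so $\mathrm{Ldim}\le1/\mu^2$.

Put $\omega=\arccos\mu$ and $u_r=(\cos r,\sin r)$. For $r,\theta\in(0,\omega)$, the specialist with $w=u_{\theta+\omega}$ predicts $+1$ on $u_r$ exactly when $r\ge\theta$. The specialist with $w=-u_{\theta-\omega}$ predicts $-1$ exactly when $r\le\theta$. So $\mathcal H^-$ and $\mathcal H^+$ both shatter the binary search trees on $(0,\omega)$, and Theorem 2 gives $\mathcal M_T\ge T/4$.

For the second claim, let $\mathcal X=[0,1]$. Let $\mathcal H$ consist of the constant $-1$ and the specialists $\mathbf 1_{[\theta,1]}$ for $\theta\in[0,1]$. The class $\mathcal H\triangleright\mathcal H$ contains all thresholds, so $\mathcal R_T\ge T/6$.

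Now predict $-1$ until the first positive label, and $+1$ afterwards. If the constant $-1$ is consistent, there are no mistakes. On the rounds of any other consistent specialist, only the first positive label can be missed. Hence $\mathcal M_T\le1$. ■

## 6 Extensions and Discussion

We have characterized the learnable classes of binary specialists, for arbitrary and for consistent labels. In both cases an obstruction to learning is always witnessed by two specialists per path, and no class has a rate such as $T^{2/3}$.

**Unknown horizon.** The regret (1) is additive over time intervals, and consistency passes to subsequences. Restarting the learner on intervals of doubling length therefore removes the need to know $T$, at the cost of a constant factor.

**Adaptive environments.** The learner of Lemma 7 chooses its probabilities deterministically, and its bound on (1) holds for every sequence. That bound remains valid if the environment sees $q_t$ before choosing $y_t$. We make no claim about a specialist chosen after the learner's coins have been revealed.

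**Computational complexity.** Our upper bounds prove the existence of a learner. When $\mathcal X$ and $\mathcal H$ are finite, it can be found by a linear program in the variables $q(v)$, whose size is exponential in $T$.

**Open Questions.** For fixed $s$, Theorems 2 and 3 differ by a factor of order $\sqrt{\log T}$. The gap for arbitrary labels is wider. Theorem 3 shows that the exponent of $\log T$ must grow at least linearly in $\mathrm{Ldim}(\mathcal H\triangleright\mathcal H)$, while Lemma 8 gives only an exponential bound. Finally, we do not know which dimension governs the intermediate model in which the labels on the target's rounds carry bounded stochastic noise.

## References

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021a.

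N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021b.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Blum. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26, 1997.

A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. In *ITCS*, 2020.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

T.-M. Cheung, H. Hatami, P. Hatami, and K. Hosseini. Online learning and disambiguations of partial concept classes. arXiv:2303.17578, 2023.

S. Deng, D. Hsu, and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. In *NeurIPS*, 2024.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

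W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.

L. Hu and C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. In *ITCS*, 2023.

V. Kosoy. Ambiguous online learning. arXiv:2506.19810, 2025.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

S. Shao, C. Fang, Z. Lin, and D. Tao. Partial feedback online learning. arXiv:2601.21462, 2026.
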